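\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}{\rm ar}\,}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\indic}{\mathbf{1}}

\begin{document}

\title{\Large\bfseries Prediction of Multi-Hop Connectivity from One Network Snapshot via Effective Degrees and Borel Summation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks are often observed at one size while decisions concern a larger one. This paper studies the probability that a vertex in a Poisson random connection model fails to reach a gateway within $h$ hops, after the mean number of vertices has been multiplied by $t$. We first show that, for every feature distribution and connection function, this probability equals $\E\exp(-t^hZ)$ for some random variable $Z\ge0$. The same is true of any local requirement that is witnessed by at most $h$ other vertices. We then predict the probability, averaged over a labelled group of on average $m$ vertices, from one snapshot without positions. For fixed $h$ and expected degrees at most $m^{o(1)}$, an explicit estimator has error at most $m^{-1/\max(2,t^h)+o(1)}$, and it is consistent whenever $t=o((\log m)^{1/h})$. If arbitrary feature distributions, arbitrary groups and sufficiently large polylogarithmic degrees are allowed, then the exponent and the range of $t$ are both minimax optimal, already for unit-disc graphs in the plane.
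\end{abstract}

{\bf Keywords:} complete monotonicity, Good--Toulmin estimation, local degree distribution, minimax rate, random connection model, wireless ad-hoc networks.

\section{Introduction}\label{sec:intro}

Many questions about a network concern vertices that have not been observed. An operator runs a pilot and has to decide how many devices to deploy; a survey records the ties within a sample and has to describe the population. In both cases vertices that are disconnected in the data may be joined through the missing ones. How far beyond the observed size can connectivity be predicted?

Serra and Mandjes~\cite{SM} raise a version of this question for the random connection model (RCM), in which edges depend on latent features; cf.~\cite{MR}. They estimate the connection probability $p$ of a vertex of interest, the \emph{origin}, and use it to find how many devices a wireless network needs for the origin to be connected with probability $0.9$. Their answer rests on the formula $(1-p)^n$, so being connected means having a neighbour. They also point out that it is reliable only when the observed network is large, which suits the removal of devices rather than their addition. Shortest paths are left for future work.

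The main topic of this paper is the multi-hop problem for a network \emph{larger} than the one observed. An origin is served if it reaches a gateway within $h$ hops. Routes now overlap, in ways that depend on an unknown geometry, and there is no evident counterpart of the degree or of the formula $(1-p)^n$. We assume nothing about the dimension, the smoothness of the feature distribution, or the form of the connection function.

\vspace{3mm}

Our first result is that both counterparts exist. Under random deletion of vertices, any system of routes with at most $h$ vertices each fails with exactly the same probability as a random number $N$ of \emph{disjoint} routes with $h$ vertices each. The law of $N$ does not depend on the deletion probability. We call $N$ the \emph{effective degree}. In an RCM with a Poisson number of vertices it has a mixed Poisson law. Consequently, when the mean number of vertices is multiplied by $t$, the failure probability is
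\[
q(t)=\E\exp(-t^hZ)
\]
for some $Z\ge0$. This holds for every requirement witnessed by at most $h$ other vertices, such as lying in a triangle or in a component with more than $h$ vertices.

Our second result determines how well $q(t)$ can be predicted from a snapshot taken at $t=1$. Suppose that $q$ is averaged over a labelled group of on average $m$ origins, that $h$ is fixed, and that expected degrees are at most $m^{o(1)}$. An explicit estimator has error at most
\[
m^{-1/\max(2,\,t^h)+o(1)},
\]
and it is consistent for $t=o((\log m)^{1/h})$. A Monte Carlo version covers the same range of $t$ with $O(\log m)$ breadth-first searches. We prove matching lower bounds for planar unit-disc graphs. These use irregular feature distributions, polylogarithmic degrees, and origins that form a small part of the network. The bounds are explicit in $h$: under the degree conditions of Corollary~\ref{cor:main}, the effect of doubling a network is predictable exactly when $\log_2\log m-h\to\infty$.

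For $h=1$ the problem is a form of the unseen species problem of Good and Toulmin~\cite{GT}. There the range $t=o(\log m)$ is due to Orlitsky, Suresh and Wu~\cite{OSW} (see also~\cite{VV}), and the exponent $1/\max(2,t)$ to Polyanskiy and Wu~\cite{PW}. We do not regard that case as new. Work on sampled graphs includes degree distributions~\cite{ZKS}, motif counts~\cite{KWmotif}, and the number of components of forests, unions of cliques and chordal graphs~\cite{Frank,KW}. Counting routes does not tell whether a given origin has one. Unbiased inversion of the sampling, in the manner of~\cite{Frank}, does apply, but its variance can be exponential in the size of a neighbourhood. Our neighbourhoods may be far larger than $\log m$, and their size does not enter the range of $t$. We know of no earlier minimax result for $h\ge2$. The representation by $N$ is related to bounds on the influences and Fourier coefficients of Boolean formulas of bounded width~\cite{Mansour,ST}, but we are not aware of it in that literature either.

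Section~\ref{sec:model} describes the model and Section~\ref{sec:degree} the effective degree. The estimators are defined in Section~\ref{sec:estimator}, and the lower bound is stated in Section~\ref{sec:lower}. Section~\ref{sec:applications} treats the sizing of wireless networks and samples from arbitrary graphs. Sections~\ref{sec:conclusions} and~\ref{sec:future} contain conclusions and open questions. The proofs are collected in Appendix~\ref{apx}.

\section{A Model for Growing Networks}\label{sec:model}

Let $F$ be a distribution on a measurable space of \emph{features}, and let $\rho(x,x')\in[0,1]$ be a symmetric measurable \emph{connection function}, for instance a function of $\|x-x'\|$. Fix $n>0$. The undirected graph $G_t$ has a Poisson number of vertices with mean $tn$. Their features $X_i$ are sampled independently from $F$. Given the features, each pair $\{i,j\}$ is an edge with probability $\rho(X_i,X_j)$, independently. Note that $F$ and $\rho$ do not change with $t$.

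Each vertex has a \emph{label}, which is a measurable function of its feature. We observe the \emph{snapshot} $G_1$ and its labels, but not the features. The labels single out a group of \emph{origins}. These may be all vertices, or the devices in an area of low coverage, or probes. We write $O$ for the set of their features, and $m:=nF(O)$ for their mean number.

A \emph{requirement of order $h$} is a measurable collection of connected, rooted, labelled graphs, each with between $1$ and $h$ vertices besides the root. A set $e$ of vertices other than $i$ is a \emph{witness} for $i$ if the subgraph induced by $e\cup\{i\}$, rooted at $i$, is isomorphic to a member of the collection. Let $\cH_i$ be the family of witnesses for $i$. We call $i$ \emph{served} if $\cH_i\ne\emptyset$.

Our main example is the \emph{gateway requirement}. Every vertex is labelled as an origin, a relay or a gateway, and an origin is served if some gateway lies within graph distance $h$. Having a neighbour is a requirement of order $1$, and lying in a triangle is one of order $2$. Lying in a component with more than $h$ vertices has order $h$.

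Add to $G_t$ a vertex $0$ with a feature sampled from $F(\,\cdot\mid O)$. Our objective is to estimate the \emph{failure probability}
\begin{equation}\label{def:q}
q(t):=\Prob(\text{vertex $0$ is not served}).
\end{equation}
By the Mecke formula~\cite{LP}, the expected number of unserved origins in $G_t$ is $tm\,q(t)$.

For the estimation results we assume that, for some $\Delta\ge2$,
\begin{equation}\label{eq:degree}
n\int\rho(x,x')\,F({\rm d}x')\le\Delta\qquad\text{for $F$-almost every $x$}.
\end{equation}
Some condition of this kind is needed, since one unobserved hub could otherwise serve all origins; cf.~\cite{KW}. Throughout we abbreviate
\[
\tau:=t^h,\qquad m_*:=m/\Delta^{2h},\qquad \|Y\|_2:=(\E Y^2)^{1/2}.
\]
Our estimators use $m$ and $\Delta$, but not $n$, $F$ or $\rho$.

\section{The Effective Degree of a Vertex}\label{sec:degree}

Let $\cH$ be a finite family of finite sets. Retain each element independently with probability $s$, and let $\phi_\cH(s)$ be the probability that no member of $\cH$ is retained entirely. This is a polynomial in $s$. For $k$ disjoint sets of size $h$ it equals $(1-s^h)^k$. The next theorem says that every other case is a mixture of these.

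\begin{theorem}[Effective degree]\label{theo:degree}
Suppose that every member of $\cH$ has between $1$ and $h$ elements. Then there is a random variable $N$ with values in $\{0,1,2,\dots\}$, unique in law, such that
\begin{equation}\label{eq:N}
\phi_\cH(s)=\E\,(1-s^h)^N,\qquad 0\le s\le1.
\end{equation}
\end{theorem}

For example, take two routes of length $h=2$ that share their relay. Then $\phi_\cH(s)=1-2s^2+s^3$, and $N$ equals $1,2,3,\dots$ with probabilities $\frac12,\frac38,\frac1{16},\dots$. The theorem is not specific to the RCM. It shows, for instance, that the probability that an Erd\H{o}s--R\'enyi graph with edge probability $s$ contains no copy of a given graph with $h$ edges is completely monotone in $s^h$.

Given the network, the \emph{effective degree} $N_i$ of vertex $i$ is a draw from the law that Theorem~\ref{theo:degree} assigns to $\cH_i$. If the requirement is to have a neighbour and $h=1$, then $N_i$ is the ordinary degree.

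\begin{theorem}[Local effective degree distribution]\label{theo:mixture}
For every $n$, $F$, $\rho$ and every requirement of order $h$ there is a random variable $Z\in[0,\infty)$ such that
\begin{equation}\label{eq:mixture}
q(t)=\E\exp(-t^hZ),\qquad t\ge0.
\end{equation}
The effective degree of vertex $0$ in $G_t$ is mixed Poisson with parameter $t^hZ$. Both statements also hold if vertex $0$ has a fixed feature $x$.
\end{theorem}

Both theorems are proved in Section~\ref{apx:degree}, and neither uses~\eqref{eq:degree}. No further restriction on $q$ survives taking limits: every function of the form~\eqref{eq:mixture} is a pointwise limit of failure probabilities for the gateway requirement (Remark~\ref{rem:converse}).

\section{An Estimator for the Failure Probability}\label{sec:estimator}

For each origin $i$ of the snapshot, expand
\[
\phi_{\cH_i}(s)=\sum_{j\ge0}a_{i,j}\,s^j .
\]
For $s\le1$ the sum of these polynomials, divided by $m$, is an unbiased estimator of $q(s)$. Substituting $s=t>1$ can make the variance enormous. We therefore damp the terms, and define
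\begin{equation}\label{def:hatq}
\hat q_c(t):=\frac1m\sum_{i\ {\rm origin}}\ \sum_{j\ge0}a_{i,j}\,t^j\;\Prob\big(\Gamma_{1+j/h}\le c/t^h\big).
\end{equation}
Here $\Gamma_a$ is a gamma variable with shape $a$ and unit scale, and $c>0$ is a cut-off. This is a truncated form of the Borel--Mittag-Leffler summation method~\cite{Hardy}. Theorem~\ref{theo:degree} controls its variance, and Theorem~\ref{theo:mixture} its bias.

\begin{theorem}[Risk bound]\label{theo:upper}
Assume~\eqref{eq:degree} and $m_*>1$, and take $c=\log m_*$. For every requirement of order $h$ and every $t\ge1$,
\begin{equation}\label{eq:upper}
\|\hat q_c(t)-q(t)\|_2\le\Big(1+\min\Big\{8\log m_*,\,\frac{16}{|\tau-2|}\Big\}\Big)\,m_*^{-1/\max(2,\tau)}.
\end{equation}
In particular, the error tends to zero if $m_*\to\infty$ and $t^h=o(\log m_*)$.
\end{theorem}

The proof is in Section~\ref{apx:upper}.

The coefficients $a_{i,j}$ may be expensive to compute. A cheaper estimator uses random subsets of the vertices, as does the cross-validation procedure of~\cite{SM}. Let $J:=\lfloor\frac14\log m_*\rfloor$ and $M:=\lceil J\tau\rceil$. Let $S_M$ be a sum of $M$ independent uniform signs, and let $T_k$ be the Chebyshev polynomials. Define $b_0,\dots,b_J$ by
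\[
\sum_{k=0}^Jb_ky^k=\E\big[T_{|S_M|}(y)\,\indic\{|S_M|\le J\}\big].
\]
This is the standard approximation of $y^M$; see~\cite{SV}. For each $k$, retain every vertex of the snapshot independently with probability $s_k:=(k\tau/M)^{1/h}\le1$. Let $U_k$ be the number of origins, retained or not, none of whose witnesses is retained entirely. Put
\[
\check q(t):=\frac1m\sum_{k=0}^Jb_kU_k .
\]

\begin{proposition}[Monte Carlo estimator]\label{prop:MC}
Assume~\eqref{eq:degree} and $m_*\ge e^4$. For every requirement of order $h$ and every $t\ge1$,
\[
\|\check q(t)-q(t)\|_2\le10\,m_*^{-1/(8\tau)}.
\]
\end{proposition}

For the gateway requirement each $U_k$ takes one breadth-first search from the retained gateways. Indeed, an origin keeps a witness exactly when the search reaches one of its neighbours within $h-1$ steps.

\begin{remark}
A union of requirements of order $h$ again has order $h$. By inclusion--exclusion, the bounds extend to any Boolean combination of a fixed number of requirements, at the cost of a constant factor. This covers the probability that the distance to the nearest gateway, or the size of the component of the origin, is exactly $j\le h$.\hfill$\Diamond$
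\end{remark}

\section{A Minimax Lower Bound}\label{sec:lower}

Consider the gateway requirement with features in $\mathbb R^2$ and the known connection function $\rho(x,x')=\indic\{\|x-x'\|\le1\}$. Up to scale, this is the connection function of the wireless example in~\cite{SM}. For an integer $m$ define
\[
\mathcal R:=\inf_{\hat q}\ \sup\ \|\hat q-q(t)\|_2 .
\]
The supremum runs over all $n$, $F$ and labellings that satisfy $nF(O)=m$ and~\eqref{eq:degree}. The infimum runs over all, possibly randomised, functions of the labelled snapshot, which may depend on $m,\Delta,h,t$.

\begin{theorem}[Lower bound]\label{theo:lower}
There is a universal $m_0$ such that the following holds for $m\ge m_0$, $1\le h\le\log m$, $\Delta\ge(\log m)^{3h+9}$ and $t\ge1$:
\[
\mathcal R\ge(\log m)^{-6}\,m^{-1/\max(2,\tau)}.
\]
If moreover $\tau\ge\varepsilon\log m$ with $0<\varepsilon\le1$, then $\mathcal R\ge10^{-7}\varepsilon^2e^{-2/\varepsilon}$.
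\end{theorem}

The proof is in Section~\ref{apx:lower}. It surrounds each origin with potential routes, some of them broken, in such a way that a route carries no information unless all of its $h$ vertices are observed. Theorems~\ref{theo:upper} and~\ref{theo:lower} immediately give our main conclusion.

\begin{corollary}[Prediction horizon and minimax exponent]\label{cor:main}
Let $m\to\infty$, and let $h\ge1$, $t\ge1$ and $\Delta$ depend on $m$ in such a way that $\Delta\ge(\log m)^{3h+9}$ and $\Delta^h=m^{o(1)}$. Then
\[
\mathcal R\to0\quad\text{if and only if}\quad t^h=o(\log m).
\]
If $h$ and $t$ are fixed, then $\mathcal R=m^{-1/\max(2,t^h)+o(1)}$. Both statements remain true if the supremum runs over all feature spaces and connection functions.
\end{corollary}

The parametric exponent $1/2$ is thus available precisely up to $t=2^{1/h}$. For $t=2$, consistent prediction is possible if and only if $\log_2\log m-h\to\infty$. The two conditions on $\Delta$ are compatible for all $h=O(\log\log m)$.

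\section{Applications}\label{sec:applications}

\subsection{The size of a wireless ad-hoc network}

We return to the question in~\cite{SM}, now with $h$ hops and with a snapshot that has too few devices. Let $\alpha$ be the tolerated failure probability, say $0.1$, and let $T>1$ be the largest growth factor under consideration. Take $c=\frac12\log m_*$. Let $\hat t$ be the smallest $t\in[1,T]$ with $\hat q_c(t)\le\alpha$, and set $\hat t=T$ if there is none.

\begin{proposition}\label{prop:size}
Assume~\eqref{eq:degree}, $m_*>1$ and $q(1)\ge\alpha\ge q(T)$. Then
\[
\E|q(\hat t\,)-\alpha|\le\E\sup_{1\le t\le T}|\hat q_c(t)-q(t)|\le m_*^{-1/(2T^h)}+16\,m_*^{-1/4}.
\]
\end{proposition}

If $T^h=o(\log m_*)$, then enlarging the network by the factor $\hat t$ therefore attains the target asymptotically, with neither a shortfall nor a surplus of coverage.

\subsection{Samples from an arbitrary graph}

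Since Theorem~\ref{theo:degree} concerns arbitrary families of sets, the estimator also works without a model. Let $G$ be any finite labelled graph with maximal degree at most $\Delta\ge2$. The snapshot is now the subgraph induced by keeping each vertex independently with probability $1/t$. Let $m$ be the expected number of origins kept, and let $q_G$ be the fraction of the origins that are not served in $G$.

\begin{theorem}\label{theo:design}
Suppose that $\tau\ge3$ and $m_*>1$, and take $c=\frac{\tau}{\tau-1}\log m_*$. For every requirement of order $h$,
\[
\|\hat q_c(t)-q_G\|_2\le5\,m_*^{-1/(2\tau-2)}.
\]
\end{theorem}

For fixed $h$ and $\Delta=m^{o(1)}$, any sampling fraction much larger than $(\log m)^{-1/h}$ is thus sufficient. For $h=1$ the exponent is that of the distinct elements problem~\cite{PW}. The results of this section are proved in Section~\ref{apx:other}.

\section{Conclusions}\label{sec:conclusions}

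The local degree distribution governs whether an origin has a neighbour. We have shown that every local requirement of order $h$ is governed in the same way by an effective degree, whose Poisson parameter grows as the $h$-th power of the size of the network. All overlaps between routes, and all of the latent geometry, are absorbed in one mixing distribution. Predicting $h$-hop connectivity at growth factor $t$ is then, in the worst case and under our degree conditions, as hard as predicting one-hop connectivity at growth factor $t^h$.

\section{Future Work}\label{sec:future}

Our upper bounds also hold when expected degrees are bounded, when every vertex is an origin, and when $F$ is uniformly smooth. We do not claim that they are sharp under any of these restrictions, and the horizon may then be longer. It is also open whether the exponent of Theorem~\ref{theo:upper} can be attained at the computational cost of the Monte Carlo estimator.

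\appendix
\section{Proofs}\label{apx}

\subsection{Proofs of Theorems~\ref{theo:degree} and~\ref{theo:mixture}}\label{apx:degree}

Put $\psi_\cH(u):=\phi_\cH(u^{1/h})$. We show that
\begin{equation}\label{eq:CM}
(-1)^k\psi_\cH^{(k)}(u)\ge0,\qquad 0<u\le1,\quad k\ge0,
\end{equation}
simultaneously for all finite families of sets of size at most $h$. Here we allow the empty set as a member; in that case $\psi_\cH\equiv0$ and~\eqref{eq:CM} is trivial.

Suppose that $\emptyset\notin\cH$, order the members of $\cH$, and let $S$ be the retained set. Call $v$ pivotal if $S\cup\{v\}$ contains a member of $\cH$ and $S\setminus\{v\}$ does not. By Russo's formula~\cite{Grimmett},
\[
-\phi_\cH'(s)=\sum_v\Prob(v\text{ is pivotal}).
\]
We split the event that $v$ is pivotal according to the first member $e$ contained in $S\cup\{v\}$, which necessarily contains $v$. For $v\in e$ define
\[
\cH_{v,e}:=\{f\setminus e:\ f\in\cH,\ \text{and }v\notin f\text{ or $f$ precedes $e$}\}.
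\]
Then $v$ is pivotal with first member $e$ if and only if $e\setminus\{v\}\subseteq S$ and $S$ contains no member of $\cH_{v,e}$. These two events involve disjoint sets of elements, so they are independent. Hence
\[
-\phi_\cH'(s)=\sum_{e\in\cH}\sum_{v\in e}s^{|e|-1}\phi_{\cH_{v,e}}(s),
\]
and by the chain rule
\begin{equation}\label{eq:recursion}
-\psi_\cH'(u)=\frac1h\sum_{e\in\cH}\sum_{v\in e}u^{-(1-|e|/h)}\,\psi_{\cH_{v,e}}(u).
\end{equation}
The members of $\cH_{v,e}$ again have size at most $h$. Since $|e|\le h$, the derivatives of $u^{-(1-|e|/h)}$ alternate in sign. If~\eqref{eq:CM} holds up to order $k$ for all families, then Leibniz' rule applied to~\eqref{eq:recursion} gives it at order $k+1$. The case $k=0$ is clear, so~\eqref{eq:CM} follows.

The function $\zeta\mapsto\psi_\cH(1-\zeta)$ is a polynomial in $(1-\zeta)^{1/h}$, and hence analytic for $|\zeta|<1$. Its Taylor coefficients are non-negative by~\eqref{eq:CM} at $u=1$. Letting $\zeta\uparrow1$ shows that they sum to $\phi_\cH(0)=1$. It is therefore a probability generating function, which proves Theorem~\ref{theo:degree}.

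For Theorem~\ref{theo:mixture}, let $N^{(t)}$ be the effective degree of vertex $0$ in $G_t$. Retaining the other vertices with probability $s$ turns $G_t$ into $G_{st}$. Averaging~\eqref{eq:N} over the graph gives
\begin{equation}\label{eq:thin}
q(st)=\E\,(1-s^h)^{N^{(t)}},\qquad0\le s\le1.
\end{equation}
Thus $u\mapsto q(u^{1/h})$ is completely monotone on $(0,t^h)$ for every $t$, and it tends to $1$ as $u\downarrow0$. By Bernstein's theorem~\cite[XIII.4]{Feller} it is the Laplace transform of a probability distribution on $[0,\infty)$, which is~\eqref{eq:mixture}. Now~\eqref{eq:thin} reads $\E\zeta^{N^{(t)}}=\E\exp\{-(1-\zeta)t^hZ\}$, so $N^{(t)}$ is mixed Poisson. The law of the feature of vertex $0$ played no role.\qed

\subsection{Derivation of the risk bound~\eqref{eq:upper}}\label{apx:upper}

We first deal with the dependence between origins.

\begin{lemma}\label{lem:var}
Assume~\eqref{eq:degree}, and give the vertices of $G_1$ i.i.d.\ marks. Let $Y_i\in[-1,1]$ be a fixed function of $\cH_i$ and of the marks of the vertices in its members, invariant under renumbering the vertices. Then
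\[
\Var\Big(\frac1m\sum_{i\ {\rm origin}}Y_i\Big)\le\frac{64}{m_*}.
\]
\end{lemma}

\begin{proof}
Write $f(G)$ for the sum of the $Y_i$ in a graph $G$. Let $G^{(k)}$ be the graph on the first $k$ vertices of an infinite sample, and put $d_k:=\E\{f(G^{(k)})-f(G^{(k-1)})\}^2$. Group the feature and the mark of each vertex with the uniform variables that decide its edges to earlier vertices. The groups are independent, and $f(G^{(k)}-v)$ does not depend on the group of $v$. The Efron--Stein inequality~\cite{BLM} and exchangeability give $\Var f(G^{(k)})\le kd_k$.

Let $\nu$ be the number of vertices of $G_1$. The Poisson Poincar\'e inequality, $\Var a(\nu)\le n\,\E\{a(\nu+1)-a(\nu)\}^2$, bounds the variance of $\E[f(G_1)\mid\nu]$ by $n\,\E d_{\nu+1}=\E[\nu d_\nu]$. Therefore
\[
\Var f(G_1)\le2\,\E\sum_v\{f(G_1)-f(G_1-v)\}^2\le8\,\E\sum_vC_v^2,
\]
where $C_v$ is the number of origins within distance $h$ of $v$. The last step uses that a witness for $i$ lies within distance $h$ of $i$.

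The sum $\sum_vC_v^2$ counts triples $(v,i,j)$. In a breadth-first tree rooted at $v$, the paths to $i$ and $j$ share $a$ edges and then continue disjointly for $b$ and $b'$ edges, where $b,b'\le h-a$. The expected number of embeddings of such a tree with $i$ an origin is at most $m\Delta^{a+b+b'}$. This follows from the Mecke formula on integrating out leaves one at a time, using~\eqref{eq:degree}, and integrating over $i$ last. Since $\Delta\ge2$,
\[
\E\sum_vC_v^2\le m\sum_{a=0}^h\Delta^a\,(2\Delta^{h-a})^2\le8m\Delta^{2h}.\qedhere
\]
\end{proof}

We use the Laguerre polynomials $L_k(y)=\sum_j\binom kj(-y)^j/j!$ and the Bessel function $J_0(2\sqrt y)=\sum_j(-y)^j/j!^2$. For $y\ge0$ they satisfy $|L_k(y)|\le e^{y/2}$ and $|J_0(y)|\le1$; see~\cite{Szego}. Termwise calculation gives, for $w>0$ and a Poisson variable $N$ with mean $z$,
\begin{gather}
\int_0^\infty e^{-wy}L_k(y)\,{\rm d}y=\frac1w\Big(1-\frac1w\Big)^k,\label{eq:lag}\\
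\E L_N(y)=J_0(2\sqrt{yz}),\qquad
\frac1\tau\int_0^\infty e^{-y/\tau}J_0(2\sqrt{yz})\,{\rm d}y=e^{-\tau z}.\label{eq:bessel}
\end{gather}

For a family as in Theorem~\ref{theo:degree}, with $\phi_\cH(s)=\sum_ja_js^j$ and effective degree $N$, define
\[
\beta_\cH(y):=\sum_j\frac{a_j\,y^{j/h}}{\Gamma(1+j/h)}.
\]
For $w>1$ its Laplace transform is $w^{-1}\phi_\cH(w^{-1/h})$. By~\eqref{eq:N} and~\eqref{eq:lag}, this is also the Laplace transform of $\E L_N(y)$; Fubini's theorem applies because $|L_N(y)|\le e^{y/2}$. Both functions are continuous, so
\begin{equation}\label{eq:beta}
\beta_\cH(y)=\E L_N(y),\qquad\text{and hence}\qquad|\beta_\cH(y)|\le e^{y/2}.
\end{equation}
This bound holds however large $\cH$ is. With $\hat\beta:=m^{-1}\sum_{i\ {\rm origin}}\beta_{\cH_i}$, definition~\eqref{def:hatq} becomes
\begin{equation}\label{eq:integral}
\hat q_c(t)=\frac1\tau\int_0^ce^{-y/\tau}\hat\beta(y)\,{\rm d}y .
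\end{equation}

By the Mecke formula, \eqref{eq:beta}, Theorem~\ref{theo:mixture} and~\eqref{eq:bessel}, we have $\E\hat\beta(y)=\E J_0(2\sqrt{yZ})\in[-1,1]$. The second identity in~\eqref{eq:bessel} then gives
\begin{equation}\label{eq:bias}
|\E\hat q_c(t)-q(t)|\le\frac1\tau\int_c^\infty e^{-y/\tau}\,{\rm d}y=e^{-c/\tau}.
\end{equation}
By~\eqref{eq:beta}, the inner sum in~\eqref{def:hatq} is bounded in absolute value by
\begin{equation}\label{eq:W}
W:=\frac1\tau\int_0^ce^{y(1/2-1/\tau)}\,{\rm d}y\le\min\Big\{c,\frac2{|\tau-2|}\Big\}\,e^{c\max(0,\,1/2-1/\tau)}.
\end{equation}
Lemma~\ref{lem:var} bounds the standard deviation of $\hat q_c(t)$ by $8Wm_*^{-1/2}$. Taking $c=\log m_*$ and adding~\eqref{eq:bias} gives~\eqref{eq:upper}. The right-hand side of~\eqref{eq:upper} is at most $17m_*^{-1/\tau}$ for $\tau\ge3$, and at most $(1+8\log m_*)m_*^{-1/3}$ for $\tau\le3$. This proves the last statement of the theorem.\qed

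\subsection{Proofs of Propositions~\ref{prop:MC} and~\ref{prop:size}, and of Theorem~\ref{theo:design}}\label{apx:other}

\begin{proof}[Proof of Proposition~\ref{prop:MC}]
Since $\E\cos(S_M\theta)=\cos^M\theta$, we have $y^M=\E T_{|S_M|}(y)$. By Hoeffding's inequality and $M\le(J+1)\tau$,
\[
\sup_{|y|\le1}\Big|\sum_kb_ky^k-y^M\Big|\le2e^{-(J+1)^2/(2M)}\le2m_*^{-1/(8\tau)}.
\]
Put $Y=e^{-\tau Z/M}$. Theorem~\ref{theo:mixture} gives $\E U_k/m=q(s_k)=\E Y^k$ and $q(t)=\E Y^M$, so the last display bounds the bias. By the recursion $T_{k+1}=2yT_k-T_{k-1}$, the absolute values of the coefficients of $T_k$ sum to at most $(1+\sqrt2)^k$. Hence $\sum_k|b_k|\le e^J\le m_*^{1/4}$. By Lemma~\ref{lem:var} the standard deviation of $\check q(t)$ is at most $8m_*^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
Let $\eta$ be the supremum in the statement. If $1<\hat t<T$, then $\hat q_c(\hat t\,)=\alpha$ by continuity. If $\hat t=1$, then $\alpha\le q(1)\le\alpha+\eta$. If $\hat t=T$, then $\alpha-\eta\le q(T)\le\alpha$. In each case $|q(\hat t\,)-\alpha|\le\eta$. By~\eqref{eq:integral} and~\eqref{eq:bias},
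\[
\eta\le e^{-c/T^h}+\int_0^c|\hat\beta(y)-\E\hat\beta(y)|\,{\rm d}y .
\]
By~\eqref{eq:beta} and Lemma~\ref{lem:var} the integrand has mean at most $8e^{y/2}m_*^{-1/2}$. It remains to substitute $c=\frac12\log m_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:design}]
Let $\phi_i$ and $\beta_i$ belong to the witnesses for $i$ in the full graph $G$, and let $\cH_i$ refer to the sample. Given that $i$ is kept, $\E\phi_{\cH_i}(s)=\phi_i(s/t)$. Comparing coefficients gives $\E\beta_{\cH_i}(y)=\beta_i(y/\tau)$. So $\E\hat q_c(t)$ is the average, over the $tm$ origins of $G$, of $\int_0^{c/\tau}e^{-y}\beta_i(y)\,{\rm d}y$. The integral over $(0,\infty)$ equals $\phi_i(1)$, the indicator that $i$ is not served. By~\eqref{eq:beta} the bias is at most $2e^{-c/(2\tau)}=2m_*^{-1/(2\tau-2)}$.

The contribution of an origin of $G$ to $m\hat q_c(t)$ has second moment at most $W^2/t$. Contributions of origins at distance more than $2h$ are independent, and a ball of radius $2h$ has at most $2\Delta^{2h}$ vertices. Hence $\Var\hat q_c(t)\le2W^2/m_*$. By~\eqref{eq:W} we have $W\le2m_*^{(\tau-2)/(2\tau-2)}$, and $2+2\sqrt2<5$.
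\end{proof}

\subsection{Proof of Theorem~\ref{theo:lower}}\label{apx:lower}

We compare two priors~\cite[Section 2.7.4]{Tsybakov}. Building their difference from an analytic function that is small on a disc follows~\cite{PSW,PW}. Matching the laws of partially observed subgraphs is in the spirit of~\cite{KW}. Write $\pi_z(k):=e^{-z}z^k/k!$, and let $\|\sigma\|$ be the total mass of $|\sigma|$.

\begin{lemma}\label{lem:sigma}
For every integer $r\ge2$ there is a signed measure $\sigma$ on $[0,6r^3]$, of total mass zero and with $\|\sigma\|\le4$, such that for all $k\ge0$ and $0<u\le r$,
\[
\Big|\int\pi_z(k)\,\sigma({\rm d}z)\Big|\le2e^{-r/2},\qquad
\int e^{-uz}\sigma({\rm d}z)\ge\frac{u^2}{8r^2}\,e^{-r/u}-e^{-r^2}.
\]
\end{lemma}

\begin{proof}
Let $E_a$ be the exponential distribution with rate $a$, and $I$ the unit mass at zero. The signed measure
\[
\sigma_0:=E_r*(I-E_r)^{*2}*(I-E_{1/r})^{*r^2}
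\]
has a density $f$, total mass zero, and Laplace transform
\[
\Psi(w)=\frac{rw^2}{(w+r)^3}\Big(\frac w{w+1/r}\Big)^{r^2}.
\]
On the imaginary axis the last factor has modulus at most $1$, and its derivative has modulus at most $r/|w|^2$. It follows that $|\Psi|\le r/|w+r|$ and $|\Psi'|\le6r/|w+r|^2$ there. Plancherel's identity gives $\int f^2\le r/2$ and $\int z^2f^2\le9/r$. By the Cauchy--Schwarz inequality,
\[
\|\sigma_0\|^2\le\int_0^\infty\frac{{\rm d}z}{1+r^2z^2}\cdot\int_0^\infty(1+r^2z^2)f(z)^2\,{\rm d}z\le\frac{19\pi}4<16 .
\]

The numbers $\int\pi_z(k)\,\sigma_0({\rm d}z)$ are the Taylor coefficients of $\zeta\mapsto\Psi(1-\zeta)$. For $w\neq0$ with $|w-1|\le1$ we have ${\rm Re}(1/w)\ge\frac12$, so that
\[
|\Psi(w)|\le\Big(1+\frac1{2r}\Big)^{-r^2}\le e^{1/8-r/2}.
\]
By Cauchy's estimate the coefficients obey the same bound. Also, $\Psi(u)\ge u^2e^{-r/u}/(8r^2)$ for $0<u\le r$.

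Finally, $\int e^{z/(2r)}|\sigma_0|({\rm d}z)\le2\cdot3^{r^2+2}$, so $|\sigma_0|$ gives mass at most $e^{-r^2}$ to $(6r^3,\infty)$. Let $\sigma$ be the image of $\sigma_0$ under $z\mapsto\min(z,6r^3)$. This changes the integral of any $[0,1]$-valued function by at most $e^{-r^2}$, and the lemma follows.
\end{proof}

Throughout the rest of the proof $m$ exceeds a large universal constant. Put
\begin{gather*}
r:=\lceil\log m+7\log\log m\rceil\le2\log m,\qquad K:=24r^3,\qquad B:=(2^{h+2}K)^3,\\
\delta:=1/(hr),\qquad\gamma_t:=(1-e^{-t\delta})^h .
\end{gather*}

\paragraph{Step 1: the geometry.}
The measure $nF$ consists of finitely many atoms, which we call \emph{sites}. A site is \emph{occupied} if it carries at least one vertex. The sites are grouped in \emph{blocks}, placed so far apart that no edge joins two blocks.

The centre of a block is a site labelled as origin. The other sites lie in a sector of angle $1/h$, on the circles of radius $j=1,\dots,h$ around the centre. We call $j$ the \emph{level}. Level $h$ consists of gateways, and the lower levels of relays. Sites on the same level are adjacent, and the centre is adjacent to all of level $1$. Sites on consecutive levels are adjacent if and only if they lie on the same ray from the centre. There are no other adjacencies.

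The sites other than the centre form \emph{chains}, each with one site per level. A chain has a \emph{pattern} $\omega\subseteq\{1,\dots,h-1\}$ of broken links. Its sites on levels $j$ and $j+1$ share a ray exactly when $j\notin\omega$, and every maximal unbroken piece of a chain has a ray of its own. A path of at most $h$ edges from the centre to a gateway must go up one level at each step. Hence an origin is served if and only if some chain of its block has pattern $\emptyset$ and is fully occupied.

\begin{remark}\label{rem:converse}
A block with $\lfloor z/\epsilon^h\rfloor$ unbroken chains, whose sites have mass $\epsilon$, has failure probability tending to $\exp(-t^hz)$ as $\epsilon\to0$. Combining blocks, and approximating $Z$ by finitely supported variables, yields every function~\eqref{eq:mixture} as a pointwise limit.\hfill$\Diamond$
\end{remark}

\paragraph{Step 2: the parametric bound.}
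Take $m$ blocks with one unbroken chain each, whose sites have mass $h$, and $m$ blocks without chains. Give the centres of the first kind mass $(1\pm\epsilon)/2$, and the others mass $(1\mp\epsilon)/2$, where $\epsilon=1/(4\sqrt m)$. Both models satisfy~\eqref{eq:degree}. Their values of $q(t)$ differ by $\epsilon(1-e^{-th})^h\ge\epsilon/2$.

Write $H^2(P,Q):=\sum(\sqrt P-\sqrt Q)^2$. Recall that $H$ bounds the total variation distance, and that $H^2$ is subadditive over products. The two Poisson processes of features have $H^2\le2m\epsilon^2=1/8$. So in one of the two models any estimator errs by at least $\epsilon/4$ with probability at least $1/4$. This gives
\begin{equation}\label{eq:parametric}
\mathcal R\ge\frac1{32\sqrt m}.
\end{equation}

\paragraph{Step 3: two priors.}
Take $\sigma$ from Lemma~\ref{lem:sigma}; it is supported on $[0,K/4]$. Define the probability distributions
\[
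\mu_\pm:=\Big(1-\frac{\|\sigma\|}8\Big){\rm Unif}[0,K]+\frac{|\sigma|\pm\sigma}8,
\qquad\text{so that}\quad\mu_+-\mu_-=\frac\sigma4 .
\]
Under the prior $\pm$ there are $m$ independent blocks. Each centre has mass $1$, and each other site has mass $\delta$. For each block we draw $z$ from $\mu_\pm$. Then, independently for each pattern $\omega$, we draw a Poisson number of chains with mean $\lambda_\omega(z)/\gamma_1$, where
\[
\lambda_\omega(z):=B\,\indic\{\omega\ne\emptyset\}+(-1)^{|\omega|}z\ge0 .
\]
The mean number of chains in a block is at most $2^hB/\gamma_1$. With probability at least $1-me^{-B/3}\ge0.99$, no block has more than twice that number. A chain has mass $1/r$, and $\gamma_1\ge(2hr)^{-h}$. Each block then has mass at most
\[
1+2^{7}\,24^3\,r^8(32hr)^h\le(\log m)^{3h+9},
\]
so that~\eqref{eq:degree} holds.

\paragraph{Step 4: incomplete chains carry no information.}
The \emph{trace} of a chain records which of its levels are occupied in the snapshot. For each $j$ such that levels $j$ and $j+1$ are both occupied, it also records whether $j\in\omega$. Up to isomorphism, the labelled graph of a block is determined by the number of origins, the non-empty traces of its chains, and the numbers of vertices at the occupied sites. The last of these are i.i.d.\ given the traces. Neither they nor the number of origins depend on $z$.

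Given $z$, the numbers of chains with the various traces are independent Poisson variables. Consider a non-empty trace with an unoccupied level. The mean of its count is a constant times the sum of $\lambda_\omega(z)$ over the compatible patterns. At least one link is not recorded, and switching that link pairs the compatible patterns into pairs of opposite parity. The terms in $z$ therefore cancel.

A chain is fully occupied with probability $\gamma_1$. So the number $N_\omega$ of fully occupied chains with pattern $\omega$ is Poisson with mean $\lambda_\omega(z)$. We conclude that the snapshot can be generated from the $m$ vectors $(N_\omega)_\omega$ by a mechanism that is the same for both priors. Let $P_\pm$ be the law of one such vector.

\paragraph{Step 5: the laws $P_+$ and $P_-$ are close.}
Write an outcome as $(k,\mathbf k)$, where $k$ is the value of $N_\emptyset$ and $\mathbf k=(k_\omega)_{\omega\ne\emptyset}$. Let $Q$ be the law of $\mathbf k$ when its entries are independent and Poisson with mean $B$. Then
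\begin{gather*}
P_\pm(k,\mathbf k)=Q(\mathbf k)\int\pi_z(k)\,\ell(z)\,\mu_\pm({\rm d}z),\\
\ell(z):=\prod_{\omega\ne\emptyset}e^{-(-1)^{|\omega|}z}\Big(1+\frac{(-1)^{|\omega|}z}B\Big)^{k_\omega}.
\end{gather*}
Call the outcome \emph{typical} if $k\le K/2$ and $|k_\omega-B|\le B^{2/3}$ for all $\omega\ne\emptyset$. Fix a typical outcome. For complex $|z|\le2K$, each of the fewer than $2^{h-1}$ factors of $\ell$ has a logarithm of modulus at most $2KB^{-1/3}+8K^2/B\le2^{-h}$. Hence $e^{-1/2}\le|\ell(z)|\le e^{1/2}$ on this disc.

By Markov's inequality, $\int_0^K\pi_z(k)\,{\rm d}z=\Prob(\Gamma_{k+1}\le K)\ge1/3$. The uniform part of $\mu_+$ has weight at least $1/2$, so
\begin{equation}\label{eq:base}
P_+(k,\mathbf k)\ge\frac{Q(\mathbf k)}{10K}.
\end{equation}
Next, expand $\ell(z)=\sum_j\ell_jz^j$. Cauchy's estimate gives $|\ell_j|\le e^{1/2}(2K)^{-j}$. We claim that
\[
\Big|\int z^j\pi_z(k)\,\sigma({\rm d}z)\Big|\le2K^je^{-r/2},\qquad j\ge0 .
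\]
For $j\le K/2$ this follows from Lemma~\ref{lem:sigma} and the identity $z^j\pi_z(k)=\frac{(k+j)!}{k!}\pi_z(k+j)$. For $j>K/2$ the trivial bound $4(K/4)^j$ suffices. Summing over $j$ gives
\begin{equation}\label{eq:diff}
|P_+(k,\mathbf k)-P_-(k,\mathbf k)|\le2e^{-r/2}Q(\mathbf k).
\end{equation}

For $z\le K/4$, Poisson tail bounds show that the outcome is atypical with probability at most $e^{-K/12}+2^h\exp(-B^{1/3}/24)\le e^{-r}$. Since $\|\sigma/4\|\le1$, the sum of $|P_+-P_-|$ over the atypical outcomes is at most $e^{-r}$. Together with~\eqref{eq:base} and~\eqref{eq:diff}, this yields
\[
H^2(P_+,P_-)\le\sum_{\rm typical}\frac{(P_+-P_-)^2}{P_+}+e^{-r}\le41K^2e^{-r}=O\Big(\frac1{m\log m}\Big).
\]
By Step~4, the two laws of the snapshot are within total variation distance $\sqrt m\,H(P_+,P_-)\le0.02$.

\paragraph{Step 6: the failure probabilities differ.}
Suppose first that $\tau\le r$. If a block has $C$ unbroken chains, then an origin at its centre fails in $G_t$ with probability $(1-\gamma_t)^C$. Given $z$, this has mean $e^{-uz}$, where $u:=\gamma_t/\gamma_1$. We have
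\[
t(1-t\delta/2)\le\frac{1-e^{-t\delta}}{1-e^{-\delta}}\le t,
\qquad\text{so}\qquad\tau\Big(1-\frac t{2r}\Big)\le u\le\tau .
\]
As $t\le\tau\le r$, it follows that $\tau/2\le u\le r$ and $r/u\le r/\tau+1$. By Lemma~\ref{lem:sigma}, the prior means of $q(t)$ differ by
\[
\frac14\int e^{-uz}\sigma({\rm d}z)\ge D:=\frac{\tau^2}{400\,r^2}\,e^{-r/\tau}.
\]

If $D<20/\sqrt m$, then~\eqref{eq:parametric} gives $\mathcal R\ge D/640$. Suppose instead that $D\ge20/\sqrt m$. Under each prior, $q(t)$ is an average of $m$ i.i.d.\ variables in $[0,1]$. By Chebyshev's inequality it lies within $D/4$ of its mean with probability at least $0.99$. By Step~5, under one of the priors any given estimator falls on the wrong side of the midpoint of the two means with probability at least $0.49$. Under that prior, with probability at least $0.47$, condition~\eqref{eq:degree} holds and the error is at least $D/4$. Hence $\mathcal R\ge D/8$. In both cases,
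\begin{equation}\label{eq:final}
\mathcal R\ge10^{-6}\,(\tau/r)^2\,e^{-r/\tau},\qquad\tau\le r .
\end{equation}

If $\tau>r$, put $t_0=r^{1/h}$ and multiply the masses of all sites other than the centres by $t_0/t$. The new $q(t)$ equals the old $q(t_0)$. The new snapshot is obtained from the old one by deleting relays and gateways at random. So the bound~\eqref{eq:final} for $\tau=r$ still applies, and $\mathcal R\ge10^{-6}e^{-1}$. This implies both claims of the theorem when $\tau>r$.

For $\tau\le2$ the first claim follows from~\eqref{eq:parametric}. For $2<\tau\le r$ it follows from~\eqref{eq:final}, because $(\tau/r)^2\ge(\log m)^{-2}$ and $e^{-r/\tau}\ge m^{-1/\tau}\{e(\log m)^7\}^{-1/2}$. Finally, if $\varepsilon\log m\le\tau\le r$, then $\tau/r\ge\varepsilon/2$, and~\eqref{eq:final} gives the second claim.\qed

\end{document}
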